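# One Bit per Class: Lower Bounds for Visuality-Preserving Distance Metric Learning and Their Application to Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Yang et al. proposed to learn a weighted Hamming distance under which two images count as similar if they share a class or are near neighbors in feature space. We determine the worst-case cost of combining these two requirements. For every $K\ge3$, we construct a data set with $K$ classes and $K^{O(1)}$ images on which either requirement alone is met by $O(\log K)$ bits. Yet ranking all similar images ahead of all dissimilar ones takes at least $K-1$ bits. The bound holds for the dimension of every Euclidean embedding, and it is tight up to an additive $O(\log K)$. An exponential gap remains when every class has only two images. On a second, exponentially large data set with $O(\log K)$ features and suitably weighted triplets, the least error of a $D$-dimensional embedding is $\Theta(1/D)$ for $C\log K\le D\le cK$, where $C$ and $c$ are constants. Finally, with negative weights, polylogarithmically many bits give a metric that ranks our first data set correctly.

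**Index Terms**—Distance metric learning, image retrieval, boosting, lower bounds, sphericity.

## 1 Introduction

A retrieved image can be useful because it carries the same diagnosis as the query or because it looks like the query. Each kind of similarity has a short description: the class takes $\lceil\log_2K\rceil$ bits, and the appearance is given by the feature vector. One might expect a representation serving both purposes to be about as long as the two descriptions together. We show that it may have to be exponentially longer.

### 1.1 Learning from Class Labels and Visual Pairs

The boosting framework of Yang et al. [1] adds one binary function $f_t$, with values in $\{-1,+1\}$, in each round. After $T$ rounds its distance is

$$\operatorname{dist}(p,q)=\sum_{t=1}^T\alpha_t\,(f_t(p)-f_t(q))^2,\qquad \alpha_t>0. \tag{1}$$

Two images are labeled similar if they share a class or form a *visual pair*, meaning that their feature vectors are close [1, Remark 2 and Section 3.5]. The objective penalizes triplets in which a dissimilar image is ranked ahead of a similar one. Theorem 3.5 of [1] states a bound on this objective that shrinks by a factor $1-\gamma_t$ in round $t$.

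### 1.2 The Cost of Preserving Both Similarities

A simple way to satisfy both requirements is to append one indicator bit per class to the features. Our results show that, in the worst case, no learning algorithm can do much better.

- With $K$ classes, $O(\log K)$ features, and $K^{O(1)}$ images, ordering every triplet correctly can require $K-1$ Euclidean dimensions, and hence $K-1$ bits (Theorem 3.2).
- With $n$ images, $O(\log n)$ features, and classes of size two, it can require $n^{\Omega(1)}$ dimensions (Theorem 3.6).
- If errors are allowed, hashing the classes gives error $O(1/D)$ in any dimension $D$ that is at least twice the number of features. For $D\le cK$, this is optimal on a data set of exponential size with weighted triplets (Theorem 3.7).

Section 2 discusses earlier work. Section 3 presents the bounds, and Section 4 applies them to the boosting framework. The longer proofs are in the appendices.

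## 2 Related Work

The least dimension in which a graph is obtained by thresholding Euclidean distances is its sphericity [2]. Complete bipartite graphs with equal sides have linear sphericity; see Bilu and Linial [3]. Dimension bounds for general triplet constraints appear in [4]. Arvanitakis et al. [5] show that accuracy on such constraints can fall to nearly one half below a constant fraction of the dimension needed to satisfy them all. Neyshabur et al. [6] separate symmetric from asymmetric binary codes exponentially. Their similarity graph is complete bipartite, so it already needs high Euclidean dimension by itself. In our examples, both constituent relations are low-dimensional and only their union is hard.

The closest earlier results concern sign-rank, the least rank of a real matrix with prescribed signs. Bun et al. [7] showed that it can grow quasipolynomially under intersection, and hence under union. Bun and Juvekar [8] recently obtained growth from $\Theta(d)$ to $2^{\Theta(d)}$ for matrices of size $n=2^{\Theta(d^2)}$, which is a bound of $2^{\Theta(\sqrt{\log n})}$. Both of their relations are halfspaces. Here one relation is an equivalence relation, or even a matching, and the bound is polynomial in $n$ and nearly exact in $K$. Our bounds concern Euclidean dimension and do not improve theirs on sign-rank. Nor do Theorems 3.2 and 3.6 follow from sign-rank, which is $O(\log^2n)$ for those labels (Section 4.2).

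Several tools are borrowed. Halfspaces of exponentially small discrepancy go back to Goldmann et al. [9]. Our use of random integer weights to obtain level sets with nearly equal Fourier spectra follows Sherstov [10], [11]. We need in addition that the spectrum be almost nonnegative. The spectral bound on orthogonal representations is that of Hoffman and Lovász [12]. Smoothing by spherical averages was used for lower bounds in [13] and [8].

## 3 Lower Bounds for Visuality-Preserving Distances

### 3.1 Preliminaries

A data set consists of $n$ images, each with a class in $[K]=\{1,\dots,K\}$ and a feature vector in $\mathbb R^d$, together with a threshold $r$. Let $v(p,q)$ be the squared Euclidean distance between feature vectors. Images $p,q$ form a *visual pair* if $v(p,q)\le r$. They are *similar* if they share a class or form a visual pair, and *dissimilar* otherwise.

A *triplet* $(p,q,q')$ consists of a query $p$, a similar image $q$, and a dissimilar image $q'$. For an embedding $\phi$ of the images in $\mathbb R^D$, write $|pq|=\|\phi(p)-\phi(q)\|$. The triplet is an *error* if $|pq|\ge|pq'|$. An embedding is *consistent* if it makes no errors. The same terms apply to distance functions.

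**Remark 1.** The function (1) is the squared distance of the embedding $(\sqrt{\alpha_t}f_t)_{t\le T}$. A lower bound on $D$ therefore bounds $T$, however the functions $f_t$ are chosen.

**Remark 2.** Consistency does not require a common retrieval radius for all queries. Ties count as errors, since otherwise a constant embedding would be consistent.

### 3.2 A Baseline Distance Function

We first record the elementary upper bound.

**Theorem 3.1.** *Every data set has a consistent embedding of dimension $d+K$. For every distribution on its triplets and every integer $B\ge1$, it has an embedding of dimension $d+B$ with error probability at most $1/B$. If every feature takes two values, the squared distances of these embeddings have the form (1), with one bit per dimension.*

**Proof.** Given $h:[K]\to[B]$, append scaled indicators of the $B$ values of $h$. The squared distance between images of classes $a,b$ becomes $v(p,q)+M\cdot I[h(a)\ne h(b)]$, where we take $M>\max v$. This is at most $r+M$ for every similar pair. It exceeds $r+M$ for every dissimilar pair with $h(a)\ne h(b)$. Take $h$ injective for the first claim and random for the second. ∎

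### 3.3 The Number of Bits

Our main theorem shows that the $K$ indicator bits cannot be compressed.

**Theorem 3.2.** *For every $K\ge3$, there is a data set with $K$ classes, $n=K^{O(1)}$ images, and $d=O(\log K)$ two-valued features such that:*

1. *If similarity is defined by classes alone, or by visual pairs alone, then some distance (1) with $O(\log K)$ bits is consistent. Each bit thresholds a single feature.*
2. *If similarity is defined by both, as in Section 3.1, then every consistent embedding has dimension at least $K-1$.*

By Theorem 3.1, the optimal number of bits for this data set lies between $K-1$ and $K+O(\log K)$.

The construction needs a weighted cube in which two nearby distances are almost indistinguishable spectrally. Let $X=\{0,1\}^m$ and $\chi_S(z)=(-1)^{\sum_{t\in S}z_t}$ for $S\subseteq[m]$.

**Lemma 3.3.** *There is a constant $\gamma>0$ such that the following holds for all large $m$, with $\varepsilon=e^{-\gamma m}$. There are positive integers $w_1,\dots,w_m$ and $s\ge\frac1{60}\sum_tw_t$ for which the sets*

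$$Z^+=\{z\in X:w\cdot z=s\},\qquad Z^-=\{z\in X:w\cdot z=s+2\}$$

*are nonempty and, with $\lambda^\pm(S)$ denoting the average of $\chi_S$ over $Z^\pm$:*

*(a) at most an $\varepsilon$ fraction of $z\in X$ satisfy $w\cdot z\le s+2$;*

*(b) $|\lambda^+(S)-\lambda^-(S)|\le\varepsilon$ for all $S$;*

*(c) $\lambda^+(S)\ge-\varepsilon$ for all $S$.*

The proof is given in Appendix A.

Each image will have a *position* $x\in X$. Its features are $(\sqrt{w_t}\,x_t)_{t\le m}$, followed by $L=\lceil\log_2K\rceil$ binary digits encoding its class, each multiplied by $(2L)^{-1/2}$. We set $r=s+\frac12$. Images at positions $x,y$ then form a visual pair exactly when $w\cdot(x\oplus y)\le s$. We call $x,y$ *far* if $w\cdot(x\oplus y)>s+2$.

The data set $\mathcal D_1$ of Theorem 3.2 has one image of every class at every position. Part 1 is immediate: use the class digits in the first case and $v$ in the second.

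For part 2, let $\mathbb E_\pm$ denote expectation over uniform $x\in X$ and $x'=x\oplus z$, with $z$ uniform in $Z^\pm$. We use two further lemmas, both proved in Appendix B.

**Lemma 3.4.** *Let $f,g$ map $X$ into the unit ball of $\mathbb R^D$, and let $\theta:X\to\mathbb R$.*

*(i) If $M(x,x')=\theta(x)-\|f(x)-g(x')\|^2$ is nonpositive whenever $x\oplus x'\in Z^-$, then $\mathbb E_+M\le2\varepsilon$.*

*(ii) $\mathbb E_+\langle f(x),f(x')\rangle^2\ge(\mathbb E\|f\|^2)^2/D-\varepsilon$.*

**Lemma 3.5.** *If $R$ and $R'$ are the largest and smallest distances among $D+2$ points of $\mathbb R^D$, then $R\le(2D+2)(R-R')$.*

The argument runs as follows. Lemma 3.4(i) forces a typical pair with different classes and $x\oplus x'\in Z^+$ to lie almost exactly at the retrieval radius. Below dimension $K-1$, the $K$ images at each position are affinely dependent. This produces, at each position, a difference of two images that is nearly orthogonal to the differences at neighboring positions. By Lemma 3.4(ii), most of these differences must be tiny. But then many images of one class are nearly equidistant, which Lemma 3.5 forbids. Appendix C gives the details.

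### 3.4 Classes of Size Two

The gap does not depend on having large classes.

**Theorem 3.6.** *There is a constant $c>0$ such that, for infinitely many $n$, some data set with $n$ images, $O(\log n)$ two-valued features, and exactly two images per class has no consistent embedding of dimension less than $n^c$.*

In particular, adding a perfect matching to a graph can raise its sphericity from $O(\log n)$ to $n^{\Omega(1)}$.

The data set $\mathcal D_2$ has an image $(x,z)$ at position $x$ for every $z\in X$ with $w\cdot z>s+2$. Its classes are the pairs $\{(x,z),(x\oplus z,z)\}$, and its features are defined as above. The proof is in Appendix D.

### 3.5 The Training Error

We next allow errors and show that the hashing in Theorem 3.1 has the best possible rate.

**Theorem 3.7.** *There is a constant $c>0$ such that the following holds for all large $K$. There are a data set with $K$ classes, $d=O(\log K)$ real features, and $\exp(O(K\log^2K))$ images, and a distribution on its triplets, under which every embedding of dimension $1\le D\le cK$ has error probability at least $c/D$.*

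Together with Theorem 3.1, this shows that the optimal error is $\Theta(1/D)$ for $2d\le D\le cK$. On the same data, classes alone have zero error in dimension $1$, and visual pairs alone have zero error in dimension $d$. The proof, in Appendix E, replaces the cube by a sphere.

## 4 Applications

### 4.1 Convergence of the Boosting Objective

The objective in [1] is

$$F=\sum_{(p,q,q')}\exp\big(\operatorname{dist}(p,q)-\operatorname{dist}(p,q')\big),$$

summed over triplets. Let $F_T$ be its value after $T$ rounds, starting from the zero distance.

**Corollary 4.1.** *On $\mathcal D_1$, consider any algorithm that adds one bit per round and keeps all weights nonnegative. If $F_T\le F_0\prod_{t=1}^T(1-\gamma_t)$ for $T=K-2$, with $\gamma_t\in[0,1]$, then the average of the $\gamma_t$ is $O((\log K)/K)$.*

**Proof.** By Theorem 3.2, some triplet is an error, so $F_T\ge1$. Since $F_0\le n^3$, we obtain $\sum_t\gamma_t\le3\ln n=O(\log K)$. ∎

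The corollary applies even if each bit is chosen optimally and all weights are refitted in every round.

### 4.2 Effect of Positive Weights

In [1], positivity of the weights guarantees the triangle inequality. The next theorem shows that positivity can cost exponentially more than the triangle inequality itself.

**Theorem 4.2.** *On each of $\mathcal D_1$ and $\mathcal D_2$, there is a consistent metric of the form (1), with weights of either sign, that has $O(\log^6n)$ bits.*

**Proof.** For images $p,q$ at positions $x,y$, let

$$u=\frac{w\cdot(x\oplus y)}{s+1/2}-1\in[-1,60].$$

Then $u<0$ on visual pairs and $u>0$ on all other pairs. Let $H$ be the fraction of the $L$ class digits on which $p$ and $q$ differ. Thus $Hu\le0$ on similar pairs and $Hu>0$ on dissimilar pairs.

By Hoeffding's inequality, there are vectors $g(p)\in\{-1,1\}^\ell$, with $\ell=O(L\log n)$, such that $E=(\langle g(p),g(q)\rangle/\ell)^2\le1/(20000L)$ whenever $p\ne q$. Define

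$$\operatorname{dist}(p,q)=1-Eu^2+Hu/240.$$

This is zero for $p=q$ and lies in $[2/3,4/3]$ otherwise, so it is a metric. It is at most $1$ on similar pairs. On dissimilar pairs it exceeds $1$, because $H/240\ge1/(240L)>Eu$.

Each of $1,u,H,E$ is a linear combination of kernels $f(p)f(q)$ with $f$ taking values $\pm1$, and these kernels are closed under products. Hence $\operatorname{dist}(p,q)=\sum_j\beta_jf_j(p)f_j(q)$, with $O(\ell^2m^2)=O(\log^6n)$ terms. The zero diagonal gives $\sum_j\beta_j=0$, which yields (1) with $\alpha_j=-\beta_j/2$. ∎

Subtracting a small constant from $Hu$ also shows that these labels have sign-rank $O(\log^2n)$.

## 5 Conclusion and Discussions

Preserving class labels together with visual pairs can take essentially one Euclidean coordinate per class, even when each alone has a logarithmic representation. With fewer coordinates, hashing the classes gives the optimal worst-case order of error in the range of Theorem 3.7.

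These are worst-case results. Our examples have large visual neighborhoods and many pairs very close to the visual threshold. They do not address the neighborhoods of at most 20 images used in the experiments of [1]. We leave open the best exponent in Theorem 3.6, and whether Theorem 3.7 holds with polynomially many images.

## Appendix A: Proof of Lemma 3.3

Write $e(\theta)=e^{2\pi i\theta}$, and let $\|\eta\|$ be the distance from $\eta$ to the nearest integer. The positive constants $c_1,c_2,\dots$ and $\kappa$ are absolute. We put $N=\lfloor e^{\gamma_0m}\rfloor$, where the small constant $\gamma_0>0$ is chosen last.

**The weights.** We claim that there are $w_t\in\{N+1,\dots,2N\}$ with

$$\sum_t\sin^2(\pi\eta w_t)\ge c_1m\min(1,N\|\eta\|)^2\quad\text{for all real }\eta. \tag{2}$$

If $\|\eta\|\le1/(4N)$, every term is at least $(2N\|\eta\|)^2$. For the other values of $\eta$, choose the weights independently and uniformly. For large $N$,

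$$|\mathbb E\cos(2\pi\eta w_t)|\le\frac{|\sin(\pi N\|\eta\|)|}{N\sin(\pi\|\eta\|)}\le0.95,$$

so each term of (2) has mean at least $1/40$. By Hoeffding's inequality, the sum is below $m/80$ with probability at most $e^{-m/3200}$. The sum is $2\pi Nm$-Lipschitz in $\eta$, so a union bound over a grid of $O(N)$ points proves (2) with $c_1=1/100$.

**Generating functions.** For $\beta\in[1,3]$, let $a_t=e^{-\beta w_t/N}\in[e^{-6},e^{-1}]$. Given $S$, put $b_t=-a_t$ for $t\in S$ and $b_t=a_t$ otherwise. With $G_{S,\beta}(\xi)=\prod_t(1+b_te(\xi w_t))$, we have

$$e^{-\beta k/N}\sum_{w\cdot z=k}\chi_S(z)=\int_{-1/2}^{1/2}G_{S,\beta}(\xi)e(-k\xi)\,d\xi. \tag{3}$$

Computing squared moduli gives

$$\frac{|1+a_te(\theta)|}{1+a_t}\le e^{-c_2\sin^2\pi\theta},\qquad
\frac{|1-a_te(\theta)|}{1+a_t}\le e^{-c_2\cos^2\pi\theta},\qquad
\frac{|1-a_te(\theta)|}{1-a_t}\le e^{2\sin^2\pi\theta}. \tag{4}$$

Let $\Psi_S=G_{S,2}/G_{\emptyset,2}(0)$, so that $|\Psi_S|\le1$. Both $\sin^2\pi\theta$ and $\cos^2\pi\theta$ are at least $\frac14\sin^22\pi\theta$. Hence (2) and (4) give, for all $S$,

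$$|\Psi_S(\xi)|\le e^{-c_3m}\quad\text{if }\|2\xi\|\ge1/(8N). \tag{5}$$

**The threshold and property (a).** Let $\mu(\beta)=\sum_tw_ta_t/(1+a_t)$. Draw independent bits with $\Pr[z_t=1]=a_t/(1+a_t)$, using $\beta=2$. By Chebyshev's inequality, $|w\cdot z-\mu(2)|\le2N\sqrt m$ with probability at least $3/4$. Also, $w\cdot z$ is even with probability at least $1/2$, since $\mathbb E(-1)^{w\cdot z}>0$. For large $m$, there is therefore an even $s$ with

$$|s-\mu(2)|\le2N\sqrt m,\qquad\Pr[w\cdot z=s]\ge1/(mN).$$

As $a_t\in[e^{-4},e^{-2}]$ here, both $s$ and $s+2$ lie between $\frac1{60}\sum w_t$ and $\frac14\sum w_t$. Hoeffding's inequality bounds the fraction in (a) by $e^{-m/32}$.

**Property (b).** Put $g_S(k)=\mathbb E[\chi_S(z)I[w\cdot z=k]]=\int\Psi_S(\xi)e(-k\xi)\,d\xi$. By (5),

$$|g_S(s)-g_S(s+2)|\le\int|1-e(2\xi)|\,|\Psi_S(\xi)|\,d\xi\le2e^{-c_3m}+\frac{\pi}{16N^2}\le\frac1{N^2}.$$

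In particular, $g_\emptyset(s+2)>0$. Conditioned on $w\cdot z$, the vector $z$ is uniform on its level set. Thus $\lambda^+(S)=g_S(s)/g_\emptyset(s)$ and $\lambda^-(S)=g_S(s+2)/g_\emptyset(s+2)$, and

$$|\lambda^+(S)-\lambda^-(S)|\le\frac{2}{N^2g_\emptyset(s)}\le\frac{2m}N.$$

**Property (c).** Let $O=\{t:w_t\text{ is odd}\}$. Since $s$ is even, $\lambda^+(S)=\lambda^+(S\triangle O)$. Moreover, $\Psi_S(\xi+\frac12)=\Psi_{S\triangle O}(\xi)$.

Suppose first that both $S$ and $S\triangle O$ have at least $\kappa m$ elements. The second bound in (4) gives $|\Psi_S(\xi)|\le e^{-c_2\kappa m/2}$ when $\xi$ is within $1/(16N)$ of $0$ or $\pm\frac12$. Together with (5), this gives $\sup|\Psi_S|\le N^{-2}$, and so $|\lambda^+(S)|\le m/N$.

It remains to treat $|S|\le\kappa m$. We show that $\lambda^+(S)>0$ if $\kappa$ is small enough. Let $\mu_S(\beta)=\sum_tw_tb_t/(1+b_t)$. On $[1,3]$, we have $|\mu_S-\mu|\le2\kappa mN$ and $\mu'\le-c_4mN$. For $\kappa<c_4/4$ and large $m$, it follows that $\mu_S(1)>s>\mu_S(3)$. Fix $\beta$ with $\mu_S(\beta)=s$, and define

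$$H(u)=\frac{G_{S,\beta}(\xi)e(-s\xi)}{G_{S,\beta}(0)},\qquad\xi=\frac u{N\sqrt m},\quad|\xi|\le\tfrac12.$$

The denominator is positive, so by (3) it suffices to prove $\int H>0$. Expand the logarithm of each factor. The choice of $\beta$ cancels the linear term, leaving

$$H(u)=\exp\big(-2\pi^2Vu^2+O(|u|^3/\sqrt m)\big),\qquad V=\frac1{mN^2}\sum_t\frac{w_t^2b_t}{(1+b_t)^2}.$$

For small $\kappa$, the number $V$ lies between two positive absolute constants. The range $|u|\le m^{1/10}$ therefore contributes $(2\pi V)^{-1/2}+o(1)$, uniformly in $S$.

For the remaining range, use the first and third bounds in (4), together with (2) and $\sin^2(\pi\xi w_t)\le40\min(1,N|\xi|)^2$. For small $\kappa$,

$$|H(u)|\le\exp\big(-(c_1c_2-40(2+c_2)\kappa)\min(m,u^2)\big)\le e^{-c_5\min(m,u^2)}.$$

This range has length at most $N\sqrt m$, so it contributes $o(1)$ when $\gamma_0<c_5$. Hence $\int H>0$. The lemma follows with $\gamma=\gamma_0/2$. ∎

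## Appendix B: Proofs of Lemmas 3.4 and 3.5

For vector-valued functions on $X$, Fourier expansion gives

$$\mathbb E_\pm\langle f(x),g(x')\rangle=\sum_S\lambda^\pm(S)\langle\hat f(S),\hat g(S)\rangle.$$

Under either distribution, each of $x$ and $x'$ is uniform. By Lemma 3.3(b) and Parseval's identity,

$$\mathbb E_+M\le\mathbb E_+M-\mathbb E_-M=2\sum_S(\lambda^+(S)-\lambda^-(S))\langle\hat f(S),\hat g(S)\rangle\le2\varepsilon.$$

This proves (i). For (ii), apply the expansion to $\Phi=ff^\top$ with the Frobenius inner product. Since $\lambda^+(\emptyset)=1$, Lemma 3.3(c) gives

$$\mathbb E_+\langle\Phi(x),\Phi(x')\rangle\ge\|\mathbb E\Phi\|^2-\varepsilon\ge(\operatorname{tr}\mathbb E\Phi)^2/D-\varepsilon. \tag{6}$$

For Lemma 3.5, the points $y_i$ have an affine dependence: a vector $u\ne0$ with $\sum u_i=0$ and $\sum u_iy_i=0$. Then $\sum_{i,j}u_iu_j\|y_i-y_j\|^2=0$, and so

$$R^2\sum_iu_i^2=-\sum_{i\ne j}u_iu_j(R^2-\|y_i-y_j\|^2)\le(R^2-R'^2)(D+1)\sum_iu_i^2.$$

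Now use $R^2-R'^2\le2R(R-R')$. ∎

## Appendix C: Proof of Theorem 3.2

**Retrieval radii.** This step applies to both $\mathcal D_1$ and $\mathcal D_2$. Scale and translate a consistent embedding so that its range has diameter $1$ and contains the origin. Let $\rho_p$ be the largest distance from $p$ to a similar image. Every dissimilar image is farther than $\rho_p$ from $p$. We claim that

$$\rho_p\ge1/64\quad\text{for all }p. \tag{7}$$

Call two distinct images *linked* if they share a position, or if they share a class and have far positions. Linked images $p,q$ are similar, and some image $o$ is similar to $q$ but not to $p$. In the first case, take an image of $q$'s class at a far position. In the second, take another image at $q$'s position. Thus $\rho_p<|po|\le2\rho_q$, and symmetrically $\rho_q<2\rho_p$.

By Lemma 3.3(a), any two positions are both far from some third position. Any two far positions carry a pair of images of the same class. Hence every image is reached from $p$ by at most five links, and lies within $(1+2+4+8+16)\rho_p$ of $p$. This proves (7).

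Now consider $\mathcal D_1$. Put $\sigma=1/(400K)$ and choose $m=O(\log K)$ so that Lemma 3.3 applies with $\varepsilon\le\sigma^8$. Then $n=K2^m=K^{O(1)}$. Suppose that a consistent embedding has dimension $D=K-2$, padding with zeros if necessary. Write $\phi_a(x)$ and $\rho_a(x)$ for the point and radius of the image of class $a$ at position $x$.

**Classes are separated at most positions.** For $a\ne b$, let $Y_{ab}=\{x:\|\phi_a(x)-\phi_b(x)\|<\sigma\}$. If $x,y\in Y_{ab}$ are far, then $(a,x)$ is similar to $(a,y)$ and dissimilar to $(b,y)$. Therefore

$$\rho_a(x)-\sigma<\|\phi_a(x)-\phi_a(y)\|\le\rho_a(x).$$

Suppose that $Y_{ab}$ contains $K$ mutually far positions. Among the corresponding points of class $a$, two distances with a common endpoint differ by less than $\sigma$. Hence any two distances differ by less than $2\sigma$. Lemma 3.5 gives $R<4K\sigma=1/100$, whereas (7) gives $R>1/64-\sigma$, a contradiction.

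A maximal set of mutually far positions in $Y_{ab}$ thus has fewer than $K$ elements. By Lemma 3.3(a), $Y_{ab}$ has density at most $K\varepsilon$. The union of all the $Y_{ab}$ has density at most $K^3\varepsilon\le1/2$.

**Nearly orthogonal differences.** For $i,j\in[K]$, put

$$M_{ij}(x,x')=\rho_i(x)^2-\|\phi_i(x)-\phi_j(x')\|^2,\qquad Q=\sum_{i\ne j}M_{ij}.$$

For $i\ne j$, Lemma 3.4(i) applies to $M_{ij}$. Hence $\mathbb E_+Q\le2K^2\varepsilon$.

For each $x$, choose an affine dependence $u$ of the $K$ points $\phi_i(x)$, scaled so that $\sum|u_i|=2$. Then all $|u_i|\le1$, and there are classes $a=a(x)$ and $b=b(x)$ with $u_a\ge1/K$ and $u_b\le-1/K$. Define $\Delta(x)=\phi_a(x)-\phi_b(x)$. By the previous step, $\mathbb E\|\Delta\|^2\ge\sigma^2/2$.

Fix $x'$ with $x\oplus x'\in Z^+$, so that all $M_{ij}\ge0$. The sum

$$\sum_iu_iM_{ij}=\sum_iu_i\big(\rho_i(x)^2-\|\phi_i(x)\|^2\big)$$

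does not depend on $j$. Equating its values at $j=a$ and $j=b$ gives

$$u_aM_{aa}-u_bM_{bb}=\sum_{i\ne b}u_iM_{ib}-\sum_{i\ne a}u_iM_{ia}\le Q.$$

Consequently, every entry in rows $a$ and $b$ of $M$ lies in $[0,KQ]$. With $a'=a(x')$ and $b'=b(x')$, we have

$$2\langle\Delta(x),\Delta(x')\rangle=M_{aa'}-M_{ab'}-M_{ba'}+M_{bb'}, \tag{8}$$

so $|\langle\Delta(x),\Delta(x')\rangle|\le KQ$. Since $\|\Delta\|\le1$, Lemma 3.4(ii) yields

$$\frac{\sigma^4}{4K}-\varepsilon\le\mathbb E_+\langle\Delta(x),\Delta(x')\rangle^2\le K\,\mathbb E_+Q\le2K^3\varepsilon.$$

This contradicts $\varepsilon\le\sigma^8$. ∎

## Appendix D: Proof of Theorem 3.6

The data set $\mathcal D_2$ has between $4^m/2$ and $4^m$ images, and at most $3m$ features. Normalize a consistent embedding in $\mathbb R^D$ as in Appendix C. At each position $x$, choose two embedded images $f_1(x),f_2(x)$ at maximum distance from each other, and put $\Delta=f_1-f_2$.

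Images whose positions differ by an element of $Z^+$ are similar. Images whose positions differ by an element of $Z^-$ are dissimilar. Apply Lemma 3.4(i) to the four pairs $(f_i,f_j)$, with $\theta$ the squared radius of the query. The identity (8) gives $\mathbb E_+|\langle\Delta(x),\Delta(x')\rangle|\le4\varepsilon$. By Lemma 3.4(ii),

$$(\mathbb E\|\Delta\|^2)^2\le5\varepsilon D. \tag{9}$$

Let $\sigma=1/(4000D)$ and $Y=\{x:\|\Delta(x)\|<\sigma\}$. Suppose that $x,y,y'\in Y$ are mutually far. The image $p=(x,x\oplus y)$ is similar to one image at $y$ and to none at $y'$. Therefore

$$\|f_1(x)-f_1(y)\|-2\sigma<\rho_p<\|f_1(x)-f_1(y')\|+2\sigma.$$

If $Y$ contained $D+2$ mutually far positions, their images under $f_1$ would satisfy $R-R'<8\sigma$ and, by (7), $R>1/64-2\sigma$. This contradicts Lemma 3.5. So $Y$ has density at most $(D+1)\varepsilon$.

Either $(D+1)\varepsilon\ge1/2$, or (9) gives $\sigma^4/4\le5\varepsilon D$. In both cases, $D=\Omega(\varepsilon^{-1/5})=n^{\Omega(1)}$. ∎

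## Appendix E: Proof of Theorem 3.7

**Spherical averages.** On the unit sphere $\mathbb S\subset\mathbb R^m$, let $A_tf(x)$ be the average of $f$ over $\{x':\langle x,x'\rangle=t\}$. We use the following classical facts [14]. On spherical harmonics of degree $k$, the operator $A_t$ is multiplication by

$$P_k(t)=\mathbb E\,\zeta^k,\qquad\zeta=t+i\omega\sqrt{1-t^2},$$

where $\omega$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. Moreover,

$$(k+m-2)P_{k+1}=(2k+m-2)tP_k-kP_{k-1}.$$

For $t\in[0.5,0.6]$, induction on this recurrence gives $P_k\ge P_{k-1}/4>0$ for $1\le k\le(m-2)/16$. For larger $k$, we have $|P_k|\le0.61^{k/2}+\Pr[|\omega|>\frac12]=e^{-\Omega(m)}$. We can therefore choose $m=\Theta(\log K)$ so that

$$P_k(t)\ge-1/K\quad\text{for all }k\text{ and all }t\in[0.5,0.6], \tag{10}$$

and so that two independent uniform points have inner product above $1/4$ with probability at most $1/K$.

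For $t\in[0.4,0.6]$, we have $|d\zeta/dt|\le5/4$ and

$$k|\zeta|^{k-1}\le\frac1{1-|\zeta|}\le\frac2{(1-t^2)(1-\omega^2)}.$$

Since $\mathbb E(1-\omega^2)^{-1}=(m-3)/(m-4)\le2$, it follows that $|P_k'(t)|\le8$. Hence, for $h\le0.1$, the $L^2$ operator norm satisfies

$$\|A_{1/2+h}-A_{1/2-h}\|\le16h. \tag{11}$$

**The data set.** Put $h=K^{-5K}$, $\tau=K^{-3}$, and $\sigma=1/K$. Take an $(h/4)$-net of $\mathbb S$ with at most $(9/h)^m$ points, and place one image of every class at each net point. Then $\ln n=O(K\log^2K)$. The features are the net point followed by the class digits. We scale the digits and choose $r$ so that visual pairs are exactly those whose net points have inner product at least $1/2$.

For any $x\in\mathbb S$, let $(a,x)$ denote the image of class $a$ at the nearest net point. This rounding changes inner products by at most $h/2$. Draw the query $p=(a,x)$ with $a$ and $x$ uniform. With $b$ uniform among the other classes, define four random partners:

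- $q^\pm=(b,x^\pm)$, where $x^\pm$ is uniform subject to $\langle x,x^\pm\rangle=\frac12\pm h$;
- $q^{\rm s}=(a,y)$ and $q^{\rm f}=(b,y)$, where $y$ is uniform subject to $\langle x,y\rangle\le\frac14$.

The similar member of the triplet is $q^+$ or $q^{\rm s}$, with equal probability. The dissimilar member is drawn independently given $(a,x)$, and is $q^-$ or $q^{\rm f}$, with equal probability.

Fix an embedding of dimension $D\le K/20$ with error probability $\delta$. A small perturbation makes it injective without creating errors. Write $\Pr_p$ for probability conditional on $(a,x)$, and $\delta(p)$ for the conditional error. Each of the four combinations of partners has conditional error at most $4\delta(p)$.

**Comparing $q^+$ with $q^-$.** We claim that there is a function $\nu\ge0$ with $\mathbb E\nu\le1/K$ such that, for all $\rho>0$ and both choices of sign,

$$\Pr\nolimits_p[\,|pq^\pm|\le\rho\,]\le\Pr\nolimits_p[\,|pq^\mp|\le(1+\tau)\rho\,]+\nu(p). \tag{12}$$

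Any two half-open dyadic cubes in $\mathbb R^D$ are nested or disjoint. We can therefore order the images so that those embedded in any such cube form an interval.

Take the dyadic cubes with side in $(\tau\rho/(2\sqrt D),\tau\rho/\sqrt D]$ that meet the ball of radius $\rho$ about $\phi(p)$. Their union contains that ball and lies in the ball of radius $(1+\tau)\rho$. Their number is at most $(6\sqrt D/\tau)^D\le K^{4K}$. Each corresponding interval is a disjoint union of dyadic intervals, at most two of each length. Thus (12) holds with

$$\nu(p)=2K^{4K}\sum_{0\le j\le\log_2n}\ \max_I\big|\Pr\nolimits_p[q^+\in I]-\Pr\nolimits_p[q^-\in I]\big|,$$

where $I$ ranges over the dyadic intervals of length $2^j$.

The difference inside the maximum is $(U1_I)(p)$, where $U$ is the tensor product of the operator in (11) with the averaging over $b\ne a$. Its norm on $L^2([K]\times\mathbb S)$ is at most $16h$. The intervals of one length are disjoint, so

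$$\mathbb E\max_I|U1_I|\le\Big(\sum_I\|U1_I\|^2\Big)^{1/2}\le16h.$$

Hence $\mathbb E\nu\le32K^{4K}h(1+\log_2n)\le1/K$ for large $K$.

**Retrieval radii.** Let $\rho=\rho_a(x)>0$ be the least conditional median of $|pq^+|$, and put $\eta=\delta+1/K$. We claim that, with probability $1-O(\eta)$,

$$(1-\tau)\rho\le|pq^+|\le(1+\tau)\rho,\qquad|pq^{\rm s}|\le(1+\tau)\rho,\qquad|pq^{\rm f}|>\rho. \tag{13}$$

Since $\Pr_p[|pq^+|\ge\rho]\ge\frac12$, each of $q^-$ and $q^{\rm f}$ lies within distance $\rho$ with probability at most $8\delta$. This gives the last inequality. Applying (12) at radius $\rho/(1+\tau)$ gives the first.

Next, $\nu(p)\le\frac14$ except with probability $4/K$. For such $p$, (12) gives $\Pr_p[|pq^-|\le(1+\tau)\rho]\ge\frac14$. Each of $q^+$ and $q^{\rm s}$ then lies beyond $(1+\tau)\rho$ with conditional probability at most $16\delta(p)$. This proves (13). By the choice of $m$, it remains true when $y$ is uniform on the whole sphere.

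**Classes are separated at most positions.** For $a\ne b$, let $Y_{ab}=\{x:\|\phi_a(x)-\phi_b(x)\|<\sigma\rho_a(x)\}$, and let $\mu_{ab}$ be its measure. Call $x,y\in Y_{ab}$ *compatible* if

$$(1-\sigma)\max(\rho_a(x),\rho_a(y))<\|\phi_a(x)-\phi_a(y)\|\le(1+\tau)\min(\rho_a(x),\rho_a(y)).$$

They are compatible whenever the last two inequalities of (13) hold for both $(a,b,x,y)$ and $(a,b,y,x)$.

A set of $D+2$ mutually compatible positions would give

$$\frac{R'}R\ge\Big(\frac{1-\sigma}{1+\tau}\Big)^2>1-\frac1{2D+2},$$

contrary to Lemma 3.5. By Turán's theorem, applied to large random samples, two independent points of $Y_{ab}$ are incompatible with probability at least $1/(D+1)$. Averaging over $a\ne b$ gives $\mathbb E\mu_{ab}^2=O(D\eta)$. Thus either $\eta=\Omega(1/D)$ already, or $\mathbb E\mu_{ab}\le\frac12$. Assume the latter.

**Nearly orthogonal differences.** Let $u_{ab}(x)$ be the unit vector along $\phi_a(x)-\phi_b(x)$ if $x\notin Y_{ab}$, and zero otherwise. Apply the argument of (6) to $\Phi(x)=\mathbb E_{a\ne b}\,u_{ab}(x)u_{ab}(x)^\top$, using (10). For independent pairs $a\ne b$ and $a'\ne b'$, we obtain

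$$\mathbb E\langle u_{ab}(x),u_{a'b'}(x^+)\rangle^2\ge\frac1{4D}-\frac1K. \tag{14}$$

The law of $(x,x^+)$ is symmetric. So, with probability $1-O(\eta)$, the four classes are distinct and all four pairs between $\{(a,x),(b,x)\}$ and $\{(a',x^+),(b',x^+)\}$ satisfy the two-sided bound in (13) from both ends. In that event, the four distances and the four radii all equal $(1+O(\tau))\rho_a(x)$.

By (8), the inner product of the two differences is then $O(\tau)\rho_a(x)^2$. Unless one of the vectors in (14) is zero, both differences have length at least $(1-O(\tau))\sigma\rho_a(x)$. The inner product in (14) is therefore $O(\tau/\sigma^2)=O(1/K)$ on this event, and it is always at most $1$ in absolute value. Hence the left side of (14) is $O(\eta)$.

In all cases, $\delta+1/K\ge c'/D$ for an absolute constant $c'>0$. The theorem follows with $c=\min(c'/2,1/20)$. ∎
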